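# How Many Rounds Does Supervised Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic gradient methods that use $M$ machines, $R$ rounds of communication, and $K$ gradients per machine per round. We consider the problems that Woodworth et al. (2020) use to motivate their analysis of local SGD: linear prediction with a convex, Lipschitz and smooth loss. For quadratics, one round gives the full $M$-fold speedup. For general convex objectives, any speedup requires polynomially many rounds. We show that supervised learning behaves like neither. (1) In any dimension, $R$ rounds give a speedup of $M^{1-3^{-R}}$, up to logarithmic factors. (2) We prove a matching lower bound for all randomized algorithms, when $K\ge M$ in the natural scaling, and for every $K$ with the absolute loss. (3) Consequently, about $\log_3\log M$ rounds are necessary and sufficient for near-linear speedup, and local steps can polynomially outperform every minibatch method and every single-machine method.

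## 1 Introduction

When many machines train one model, communication is often the scarce resource. In the standard formalization, each of $M$ machines computes $K$ stochastic gradients in sequence, the machines exchange information, and this is repeated $R$ times. No algorithm can beat the statistical error $(MKR)^{-1/2}$. The question is how many rounds it takes to get there.

Woodworth et al. [1] showed that for quadratic objectives, accelerated local SGD is optimal with a single round. They asked whether some algorithm achieves the same rate for general convex objectives. Woodworth, Bullins, Shamir and Srebro [2] showed that none does. Up to logarithms, the best one can do is to run either accelerated minibatch SGD, which takes no local steps, or accelerated SGD on one machine, which uses no parallelism.

The problems that motivate [1] are more structured, however. Their stochastic gradients come from the loss of a linear predictor on one example, and this is what fixes the "natural" scaling in which [1] compares algorithms. The hard oracle of [2] is not of this form. Indeed, [2, Section 5.2] asks whether the structure of statistical learning permits better rates.

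So how far can the guarantees of [1] be improved on supervised learning problems? Is one round enough, as for quadratics? Or must we still choose between local steps and parallelism?

### Our contributions

In Section 3, we give an algorithm whose error is that of **$M^{1-3^{-R}}$ perfectly synchronized machines**, up to logarithms. One round is worth $M^{2/3}$ machines, two rounds are worth $M^{8/9}$, and so on.

In Section 4, we prove our main result, a **matching lower bound for every randomized algorithm**. It holds with unlimited messages and computation, and even when the loss and the feature distribution are known. The rate that [1] hoped for is therefore **unattainable in any fixed number of rounds**, although it is attainable up to logarithms in about $\log_3\log M$ rounds.

In Section 5, we deduce that the dichotomy of [2] fails for supervised learning: **the optimal rate requires local steps and parallelism together**.

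These results concern oracle complexity. Our algorithm sends every gradient to a server, which processes them sequentially. Its purpose is to show that the lower bound is sharp, and we make no claim about wall-clock time.

## 2 Preliminaries

We minimize $F(x)=\mathbb E_{z\sim\mathcal D}f(x;z)$ over $\mathbb R^d$, where
$$f(x;z)=\ell\big(\langle x,\phi(z)\rangle,\ \mathrm{label}(z)\big).$$
The class $\mathcal S(G,H,B)$ consists of all such problems in which

- $\|\phi(z)\|\le1$;
- $\ell$ is convex in its first argument, $|\ell'|\le G$, and $\ell'$ is $H$-Lipschitz;
- $F$ has a minimizer $x^*$ with $\|x^*\|\le B$.

We allow $H=\infty$, in which case $\ell'$ is a fixed choice of subgradient. As in [1], the *natural scaling* is $G=H=B=1$. We write $F^*=F(x^*)$.

We use the graph oracle model [3], as do [1, 2]. A query $x\in\mathbb R^d$ returns $\nabla f(x;z)$ for a fresh sample $z$. Each query may depend on a shared random seed, on all responses from earlier rounds, and on the same machine's earlier responses in the current round. The output $\hat x$ may depend on everything. We let $\epsilon(M,K,R)$ be the smallest bound on $\mathbb EF(\hat x)-F^*$ that can be guaranteed over $\mathcal S(G,H,B)$ in every dimension.

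Smoothness enters our bounds through
$$Z=\frac{HB}{G}\sqrt{MK}.$$
We assume $Z\ge1$, since otherwise the origin already has error below $GB/\sqrt{MK}$. The letters $c$ and $C$ denote positive universal constants, and $\tilde\Theta$ hides powers of $\log(eMKR)$.

**Table 1.** Error in the natural scaling with $K\ge M$, omitting constants and logarithms.

| Method or class | Error |
|---|---|
| Minibatch SGD | $R^{-1}+(MKR)^{-1/2}$ |
| Local SGD [1] | $\min\{K^{-1/3}R^{-2/3},(KR)^{-1/2}\}+(MKR)^{-1/2}$ |
| Minimax, general convex objectives [2] | $\min\{R^{-2},(KR)^{-1/2}\}+(MKR)^{-1/2}$ |
| Minimax, quadratics [1] | $(MKR)^{-1/2}$ |
| **Minimax, supervised learning (Corollary 1)** | $\big(M^{1-3^{-R}}KR\big)^{-1/2}$ |

**Existing bounds for intermittent communication.** Glasgow, Yuan and Ma [4] showed that the analysis of constant-stepsize local SGD in [1] is tight. The lower bound of [2] rules out any speedup on general convex objectives until $R$ is about $K^{1/3}$.

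The closest recent work is by Novoselov et al. [5], who study smooth convex sample losses under interpolation. The communication term in their lower bound is at most of order $HB^2/(KR^2)$. In the regime of Table 1 this lies below the statistical error, so it does not exclude linear speedup even in one round. Variance-reduced methods [6, 7] can use very few rounds, but they differentiate the same sample at several points, which this model does not allow.

**Batched optimization.** Doubly logarithmic round complexities are known for batched bandits [9] and for stochastic convex optimization in fixed dimension. Duchi, Ruan and Yun [8] nearly attain the sequential rate with $O(d\log\log n)$ batches of size $n$, and they prove lower bounds with geometrically converging exponents. Our rate has a similar shape, but it does not depend on $d$, and our lower bound allows each machine to adapt within a round.

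## 3 Good News: Gradients Can Be Replayed

A nonzero gradient $\ell'\cdot\phi$ reveals the line spanned by $\phi$, and the sample's loss depends on $x$ only through its projection onto that line. A gradient computed at a random point can therefore be reweighted to stand in for a gradient near any other point. The importance weight is one-dimensional, so its variance does not grow with $d$.

**Theorem 1.** *For all $M,K,R\ge1$, there is an algorithm that guarantees, on $\mathcal S(G,H,B)$,*
$$\mathbb EF(\hat x)-F^*\le C\,GB\sqrt{\frac{\log(eMK)}{MK}}\cdot\min\Big\{M^{\frac1{2\cdot3^R}},\ Z^{\frac1{5\cdot3^{R-1}}}\Big\}.$$

The algorithm and proof are in Appendix A. Here is the idea, with $G=B=1$.

Each machine holds a center $o$ and queries at Gaussian perturbations of it. The server then replays these gradients to run SGD on a smoothed objective, which averages $F$ over the first $\alpha$ fraction of the segment from $x$ to $o$. If the centers have error $\Delta$, convexity bounds the bias by $\alpha\Delta$. The weights have second moment about $1/\alpha$. Ignoring logarithms, the new error is
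$$\Delta'\lesssim\alpha\Delta+\frac1{\sqrt{\alpha MK}}.$$
The best choice of $\alpha$ gives
$$\Delta'\sqrt{MK}\lesssim\big(\Delta\sqrt{MK}\big)^{1/3}.$$

The centers need not agree across machines. Each machine can therefore find its first center by running SGD locally, before any communication. This starts the recursion at $\Delta\sqrt{MK}\approx\sqrt M$.

**Prior work on reweighting.** Reusing gradients queried at Gaussian perturbations is the idea of the ReSQue estimator of Carmon et al. [10]. Their weights are $d$-dimensional, and the estimator is useful in a small ball, whereas ours works on the whole ball of radius $B$. Smoothing along a segment toward a center resembles the one-dimensional kernel of Bubeck, Lee and Eldan [11].

## 4 Bad News: Each Round Only Takes a Cube Root

The cube root above comes from one particular trade-off between bias and variance. We now show that no algorithm avoids it.

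**Theorem 2.** *For all $M,K,R\ge1$ and every randomized algorithm, there is a problem in $\mathcal S(G,H,B)$, of dimension at most $9(R+1)M$, on which*
$$\mathbb EF(\hat x)-F^*\ge\frac{c\,GB}{\sqrt{MKR}}+\frac{c\,GB}{R^2\sqrt{MK}}\cdot\min\bigg\{\Big(\frac M{\log(eM)}\Big)^{\frac1{2\cdot3^R}},\ Z^{\frac1{2\cdot3^R-1}}\bigg\}.$$
*This holds even if the algorithm knows $\ell$ and the distribution of $\phi$, and sees $\phi(z)$ with each gradient. For $H=\infty$, it holds with the absolute loss $\ell(t,Y)=G|t-Y|$ and labels $|Y|\le3B$.*

The proof is in Appendix B. We sketch it here, ignoring logarithms and powers of $R$.

The hard instance is a regression problem on a tree of depth $R$. Level $r$ has $n_r^2$ nodes, each carrying a random offset of size $1/n_r$. An example is a uniformly random leaf. Its feature vector is the normalized indicator of its path from the root, and its target is the sum of the offsets along that path. A gradient is essentially a noisy answer to the question "is my prediction above the target?", with bias $\gamma\approx K^{-1/2}$. This bias is too weak for one machine to locate an offset within a round.

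Suppose that the offsets at level $r-1$ are still unknown when round $r$ begins. A query says something about an offset at level $r$ only if its prediction lands in a window of width $1/n_r$. The position of that window is uncertain at scale $1/n_{r-1}$, so this happens with probability about $n_{r-1}/n_r$. Each node at level $r$ receives $MK/n_r^2$ samples, so the information collected about it is roughly
$$\gamma^2\cdot\frac{MK}{n_r^2}\cdot\frac{n_{r-1}}{n_r}\approx\frac{Mn_{r-1}}{n_r^3}.$$
Taking $n_r\approx(Mn_{r-1})^{1/3}$ keeps level $r$ hidden for one more round. After $R$ rounds the leaves are still hidden, and the error is about $\gamma/n_R$.

Together, the two theorems identify the minimax rate.

**Corollary 1.** *If $Z\ge M$, then for every $R\ge1$,*
$$\epsilon(M,K,R)=\tilde\Theta\bigg(\frac{GB}{\sqrt{M^{1-3^{-R}}KR}}\bigg).$$
*This covers all $K\ge M$ in the natural scaling, and all $M$ and $K$ when $H=\infty$. For one round and any $Z\ge1$,*
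$$\epsilon(M,K,1)=\tilde\Theta\bigg(\min\bigg\{\frac{GB}{M^{1/3}K^{1/2}},\ \frac{(HB^2)^{1/5}(GB)^{4/5}}{(MK)^{2/5}}\bigg\}\bigg).$$

They also determine the number of rounds needed for near-linear speedup, with no restriction on $K$.

**Corollary 2.** *Consider the natural scaling, and let $J=\max\{1,\lceil\log_3\log(eM)\rceil\}$. If $R\ge J$, then*
$$\epsilon(M,K,R)\le C\sqrt{\frac{J\log(eMKR)}{MKR}}.$$
*Conversely, fix $A>0$. If $\epsilon(M,K,R)\le(\log M)^A/\sqrt{MKR}$, then as $M\to\infty$,*
$$R\ge\log_3\log M-\log_3\log\log M-O_A(1).$$

Both corollaries are proved in Appendix C.

The target rate proposed in [1] is $HB^2/(KR)^2+\sigma B/\sqrt{MKR}$, where $\sigma^2\le G^2$ is the gradient variance. In the natural scaling with $K\ge M$, this is $O((MKR)^{-1/2})$. Corollary 2 shows that no fixed number of rounds achieves it, even for supervised learning.

Particular losses can be easier. For the logistic loss with binary labels, the gradient at the origin determines the entire sample loss, so one round with unrestricted messages suffices. The difficulty arises when a gradient does not disclose the label, as with the absolute loss.

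## 5 More Good News: Local Steps Beat Every Minibatch Method

Call an algorithm a *minibatch method* if it chooses all the queries of a round before seeing any response from that round. This includes minibatch SGD and its accelerated variants. It also allows the $MK$ query points to differ and the responses to be combined arbitrarily.

Such a method is an algorithm with $MK$ machines and one query per machine per round. Applying Theorem 2 with these parameters shows that, in the natural scaling, its worst-case error is at least
$$\frac{c}{R^2\sqrt{MK}}\,(MK)^{\frac1{4\cdot3^R-2}}.$$
Applying Theorem 2 with $M=1$ shows that any single-machine method has worst-case error at least $c/\sqrt{KR}$.

For fixed $R$ and $K=M^a$ with $a>1$, Theorem 1 improves on both bounds by a power of $M$. For example, take $R=1$ and $K=M^4$. Every minibatch method and every single-machine method has worst-case error $\Omega(M^{-2})$, while the minimax error is $\tilde\Theta(M^{-7/3})$. On general convex objectives, [2] rules out any such polynomial separation.

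## 6 Future work

Besides logarithmic factors, one gap remains. For smooth losses with $R\ge2$ and $Z<M$, the exponents of $Z$ in Theorems 1 and 2 differ by a factor of less than $6/5$. For instance, with $K=1$ and $R=2$ in the natural scaling, the minimax error lies between $M^{-8/17}$ and $M^{-7/15}$, up to logarithms. We do not know the correct exponent.

Our algorithm sends about $K$ vectors per machine per round and queries at points of norm up to about $B\sqrt d$. Can a comparable number of rounds be achieved when each machine sends only one vector, as in local SGD?

Finally, our smoothing uses the fact that each sample loss depends on a single linear prediction. It would be interesting to know what replaces $3^{-R}$ for multiclass prediction.

## Appendix A: Proof of Theorem 1

Throughout the appendices we take $G=B=1$. The general case follows by replacing $f(x;z)$ with $f(Bx;z)/(GB)$, which leaves $Z$ unchanged. Thus $Z=H\sqrt{MK}$.

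Write $f(x;z)=\ell_z(\langle x,\phi_z\rangle)$. We may assume $\|\phi_z\|=1$, since the norm can be absorbed into $\ell_z$ without increasing its Lipschitz or smoothness constant. Set
$$N=M\lceil K/2\rceil,\qquad\delta=N^{-1/2},\qquad L=3+\lceil\log_2\sqrt N\rceil,\qquad\varepsilon_0=\sqrt{L/N}.$$

**Probes.** A *probe* around a center $o$ in the unit ball is a query at
$$q=o+2^j\delta\,\Xi,$$
where $j$ is uniform on $\{0,\dots,L-1\}$ and $\Xi\sim\mathcal N(0,I_d)$. For every unit vector $\phi$, the projection $\langle q-o,\phi\rangle$ has the same even density $p$, a uniform mixture of $L$ centered Gaussians.

**The smoothed objective.** Fix $\alpha\in(0,1]$. Let $\tau$ be uniform on $[1-\alpha,1]$, and let $\zeta$ be independent and uniform on $[-\delta,\delta]$, with density $\kappa$. Define the convex function
$$F_o(x)=\mathbb E_{z,\tau,\zeta}\ \ell_z\big(\langle o+\tau(x-o),\phi_z\rangle+\zeta\big).$$

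**The estimator.** Let $g$ be the response to the probe $q$. If $g=0$, set $\hat g(x)=0$. Otherwise let $\hat\phi=g/\|g\|$ and set
$$\hat g(x)=w\big(\langle q-o,\hat\phi\rangle,\ \langle x-o,\hat\phi\rangle\big)\,g,\qquad w(u,t)=\frac{\mathbb E_\tau[\tau\,\kappa(u-\tau t)]}{p(u)}.$$

**Lemma 1.** *For any $o$ and $x$ in the unit ball, $\mathbb E\hat g(x)\in\partial F_o(x)$ and $\mathbb E\|\hat g(x)\|^2\le18L/\alpha$.*

*Proof.* If $g\ne0$ then $\hat\phi=\pm\phi_z$. Since $w(-u,-t)=w(u,t)$, we may compute the weight using $\phi_z$ in all cases.

Condition on $z$, and let $t=\langle x-o,\phi_z\rangle$ and $u=\langle q-o,\phi_z\rangle$. Because $u$ has density $p$,
$$\begin{aligned}\mathbb E[\hat g(x)\mid z]&=\int\mathbb E_\tau[\tau\kappa(u-\tau t)]\ \ell_z'(\langle o,\phi_z\rangle+u)\,du\cdot\phi_z\\&=\mathbb E_{\tau,\zeta}\big[\tau\,\ell_z'(\langle o,\phi_z\rangle+\tau t+\zeta)\big]\,\phi_z.\end{aligned}$$
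Averaging over $z$ proves the first claim.

For the second claim, the numerator of $w(u,t)$ is at most the density of $\tau t+\zeta$ at $u$. This density vanishes unless $|u|\le|t|+\delta$, and it is at most
$$\min\Big\{\frac1{\alpha|t|},\frac1{2\delta}\Big\}\le\frac2{\alpha(|t|+2\delta)}.$$
If $|u|\le|t|+\delta$, then $|u|+\delta\le4\le2^{L-1}\delta$. Hence one of the scales $2^j\delta$ lies between $|u|+\delta$ and $2(|u|+\delta)$. That Gaussian component alone gives
$$p(u)\ge\frac1L\cdot\frac{e^{-1/2}}{2\sqrt{2\pi}\,(|u|+\delta)}\ge\frac1{9L(|t|+2\delta)}.$$
Thus $0\le w\le18L/\alpha$. Finally, $\mathbb E[w\mid z]=\mathbb E\tau\le1$ and $\|g\|\le1$, so $\mathbb E\|\hat g(x)\|^2\le\mathbb Ew^2\le18L/\alpha$. ∎

**Replay.** Let $o_1,\dots,o_N$ be possibly random centers in the unit ball, and make one probe around each using fresh randomness. Starting from $x_1=0$, the server computes
$$x_{k+1}=\Pi\big(x_k-\eta\,\hat g_k(x_k)\big),\qquad\eta=\sqrt{\frac\alpha{18LN}},$$
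where $\Pi$ is the projection onto the unit ball. This needs no further queries. The server returns
$$\bar x=\frac1N\sum_{k=1}^N\Big(o_k+\big(1-\tfrac\alpha2\big)(x_k-o_k)\Big),$$
which lies in the unit ball.

**Lemma 2.** *If $\mathbb EF(o_k)-F^*\le\Delta$ for all $k$, then*
$$\mathbb EF(\bar x)-F^*\le\min\{\alpha\Delta,\ 2H\alpha^2\}+\frac{6\varepsilon_0}{\sqrt\alpha}.$$

*Proof.* Given the centers, $x_k$ is independent of the $k$th probe and its response. Expanding $\|x_{k+1}-x^*\|^2$, summing over $k$, and using Lemma 1 gives
$$\frac1N\sum_k\mathbb E\big[F_{o_k}(x_k)-F_{o_k}(x^*)\big]\le\frac1{2\eta N}+\frac{9\eta L}\alpha=\sqrt{\frac{18L}{\alpha N}}.$$
By Jensen's inequality over $k$, $\tau$ and $\zeta$, we have $F(\bar x)\le\frac1N\sum_kF_{o_k}(x_k)$.

Since each $\ell_z$ is 1-Lipschitz,
$$F_o(x^*)\le\mathbb E_\tau F\big(x^*+(1-\tau)(o-x^*)\big)+\delta.$$
By convexity, the expectation on the right is at most $F^*+\alpha(F(o)-F^*)$. If $H<\infty$, it is also at most $F^*+2H\alpha^2$, because $\nabla F(x^*)=0$ and $\|o-x^*\|\le2$. The claim follows from $\delta\le\varepsilon_0$ and $\sqrt{18}+1\le6$. ∎

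*Proof of Theorem 1.* In the first round, each machine runs $\lfloor K/2\rfloor$ steps of projected SGD and takes its average iterate as its center. If $K=1$, the center is $0$. By the standard SGD bound, each center has expected error at most $\sqrt{3/K}\le\varepsilon_0\sqrt M$.

In every round, including the first, each machine makes $\lceil K/2\rceil$ probes around its center. The server replays all $N$ probes. The result becomes every machine's next center, or the output after round $R$.

Suppose the centers have expected error at most $19\varepsilon_0X$ for a known $X\ge1$. Lemma 2 with $\alpha=(19X)^{-2/3}$ bounds the new error by
$$7\varepsilon_0(19X)^{1/3}\le19\varepsilon_0X^{1/3}.$$
Starting from $X=\sqrt M$, the error after $R$ rounds is at most $19\varepsilon_0M^{1/(2\cdot3^R)}$.

If $H<\infty$, we can instead use $\alpha=Z^{-2/5}$ in the first round. Since $H\le Z\varepsilon_0$, Lemma 2 bounds the error after that round by $8\varepsilon_0Z^{1/5}$. The remaining $R-1$ rounds reduce it to at most $19\varepsilon_0Z^{1/(5\cdot3^{R-1})}$.

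Choosing the better schedule and using $\varepsilon_0\le C\sqrt{\log(eMK)/(MK)}$ completes the proof. ∎

## Appendix B: Proof of Theorem 2

### B.1 A loss whose derivative is a noisy comparison

Fix $0<\gamma\le1/9$ and $0<h\le1$, and define
$$s(u)=\gamma\cdot\max\{-1,\min\{1,u/h\}\}.$$
Let $\nu$ be the uniform distribution on $[-1,1]$ in the smooth case, and on $\{-1,1\}$ in the case of the absolute loss. For $|b|\le\gamma$, let $Q_b$ be the distribution with density $a\mapsto1+ba$ with respect to $\nu$. Bounding the KL divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}(Q_b\,\|\,Q_{b'})\le\int\frac{(b-b')^2a^2}{1+b'a}\,d\nu(a)\le\frac{4\gamma^2}{1-\gamma}\le5\gamma^2.\tag{1}$$

**Lemma 3.** *There is a convex, 1-Lipschitz, $(\gamma/h)$-smooth loss, and for each target $y\in[-1,1]$ a distribution of labels, such that:*

1. *the derivative of the loss at any prediction $t$ has law $Q_{s(t-y)}$;*
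2. *the expected loss is minimized at $t=y$, and exceeds its minimum by at least $\gamma h/24$ whenever $|t-y|\ge h/2$.*

*Claims 1 and 2 also hold for the absolute loss with labels in $[-3,3]$, except that for $|t|\ge3$ the derivative has a law that does not depend on $y$.*

*Proof.* In the smooth case, $Q_b$ has distribution function $\frac{a+1}2+\frac b4(a^2-1)$ on $[-1,1]$. Let $\psi(b,\xi)$ be its $\xi$-quantile. Implicit differentiation gives, with $a=\psi(b,\xi)$,
$$\partial_b\psi(b,\xi)=\frac{1-a^2}{2(1+ba)}\in[0,1].$$
Let the label be $(y,\xi)$ with $\xi$ uniform on $[0,1]$, and define
$$\ell\big(t,(y,\xi)\big)=\int_0^t\psi\big(s(u-y),\xi\big)\,du.$$
Its derivative is nondecreasing, bounded by 1 in absolute value, and $(\gamma/h)$-Lipschitz. It has law $Q_{s(t-y)}$, whose mean is $s(t-y)/3$. Claim 2 follows from $\frac13\int_0^{h/2}s(u)\,du=\gamma h/24$.

For the absolute loss, let the label $Y$ be uniform on $[y-h,y+h]$ with probability $\gamma$, and otherwise uniform on $\{-3,3\}$. For $|t|<3$, the derivative $\mathrm{sign}(t-Y)$ takes values $\pm1$ and has mean $s(t-y)$, so its law is $Q_{s(t-y)}$. For $|t|\ge3$, its law does not involve $y$. Claim 2 follows from the same integral and convexity. ∎

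### B.2 The hard instance

Let
$$V=\min\Big\{\frac M{\log(eM)},\ Z^{1/(1-3^{-R}/2)}\Big\}\ge1.$$
Set $n_0=1$. For $r=1,\dots,R$, let $n_r$ be the smallest power of two that is at least $(Vn_{r-1})^{1/3}$. This sequence is nondecreasing, because $n_1\ge n_0$ and the recursion is monotone. From $n_r\le(8Vn_{r-1})^{1/3}$, induction gives $n_r\le(8V)^{(1-3^{-r})/2}$. Therefore
$$\frac{n_{r-1}}{n_r^3}\le\frac1V\qquad\text{and}\qquad n_R\le3V^{(1-3^{-R})/2}\le3\sqrt M.\tag{2}$$
Define
$$h_r=\frac1{(R+1)n_r},\qquad h=h_R,\qquad\gamma=\frac{\sqrt V}{9(R+1)\sqrt{MK}}\le\frac1{18}.$$

Take a rooted tree with levels $0,\dots,R$ in which each node at level $r-1$ has $(n_r/n_{r-1})^2$ children. Level $r$ then has $n_r^2$ nodes. We use one coordinate for each node, so $d\le9(R+1)M$.

Give each node $v$ at level $r$ an independent offset $\theta_v$, uniform on $[-h_r,h_r]$. For a leaf $i$, let $\mathrm{path}(i)$ consist of $i$ and its $R$ ancestors, and set
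$$\phi_i=\frac1{\sqrt{R+1}}\sum_{v\in\mathrm{path}(i)}e_v,\qquad y_i=\sum_{v\in\mathrm{path}(i)}\theta_v\in[-1,1].$$
A sample consists of a uniformly random leaf $i$, the unit feature vector $\phi_i$, and a label drawn as in Lemma 3 with target $y_i$. Neither the loss nor the feature distribution depends on $\theta$.

We check that this problem lies in $\mathcal S(1,H,1)$. The vector $x^*=\sqrt{R+1}\,\theta$ satisfies $\langle x^*,\phi_i\rangle=y_i$ for every leaf, so it minimizes $F$. Its norm satisfies
$$\|x^*\|^2\le(R+1)\sum_{r=0}^Rn_r^2h_r^2=1.$$
By (2), the smooth loss has smoothness
$$\frac\gamma h=\frac{\sqrt V\,n_R}{9\sqrt{MK}}\le\frac{V^{1-3^{-R}/2}}{3\sqrt{MK}}\le\frac Z{3\sqrt{MK}}\le H.$$

We give the algorithm a stronger oracle. On query $x$, it returns $(i,a)$, where $i$ is a uniform leaf and
$$a\sim Q_{s(\langle x,\phi_i\rangle-y_i)}.$$
The stochastic gradient can be simulated as $a\phi_i$. For the absolute loss with $|\langle x,\phi_i\rangle|\ge3$, the simulation instead draws the derivative from its known law.

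### B.3 Hiding one leaf

Fix an algorithm, and fix a leaf $i^\circ$ with path $v_0,\dots,v_R$. Let $\mathbb P$ be the joint law of the offsets, the seed, and all responses.

We compare $\mathbb P$ with a *reference experiment* $\mathbb P'$. The offsets and seed are drawn as before, but in round $r$ the oracle uses modified targets $y_i^{(r)}$. These are computed with $\theta_{v_r},\dots,\theta_{v_R}$ replaced by zero. Under $\mathbb P'$, the offset $\theta_{v_{r-1}}$ is first used in round $r$, and $\theta_{v_R}$ is never used.

The next lemma shows that local adaptivity barely helps a machine aim its queries.

**Lemma 4.** *Let $x$ be any one of the $MK$ queries of round $r$, and let $i$ be a leaf in the subtree of $v_r$. Then*
$$\mathbb P'\Big(\big|\langle x,\phi_i\rangle-y_i^{(r)}\big|\le(R+1)h_r\Big)\le2(R+1)\frac{n_{r-1}}{n_r}.$$

*Proof.* Call this event $E$, and write $\vartheta=\theta_{v_{r-1}}$. Condition on the seed, on all offsets other than $\vartheta$, and on all responses from rounds $1,\dots,r-1$. Those rounds do not use $\vartheta$, so it remains uniform on $[-h_{r-1},h_{r-1}]$. Under this conditioning, $y_i^{(r)}$ equals $\vartheta$ plus a constant. The query $x$ is a function of the $k<K$ responses $(i_1,a_1),\dots,(i_k,a_k)$ that its machine has received so far in round $r$.

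Let $\mathbb P_0$ be the law under which $\vartheta$ has the same distribution but these responses are pure noise: each $i_j$ is uniform and each $a_j\sim\nu$, all independently. Under $\mathbb P_0$, the query is independent of $\vartheta$. Hence
$$\mathbb P_0(E)\le\pi:=\frac{(R+1)h_r}{h_{r-1}}=(R+1)\frac{n_{r-1}}{n_r}.$$

The conditional law of $\vartheta$ and these responses under $\mathbb P'$ has density $W=\prod_{j\le k}(1+b_ja_j)$ with respect to $\mathbb P_0$. Here $|b_j|\le\gamma$, and $b_j$ is determined by $\vartheta$, $i_j$ and the preceding responses. Since $\nu$ is symmetric and supported in $[-1,1]$, for any $p>1$ and $|b|\le\gamma$,
$$\int(1+ba)^p\,d\nu(a)\le\int e^{pba}\,d\nu(a)\le e^{p^2\gamma^2/2}.$$
Conditioning successively gives $\mathbb E_0W^p\le e^{Kp^2\gamma^2/2}$. By Hölder's inequality, the conditional probability of $E$ under $\mathbb P'$ is
$$\mathbb E_0[W\mathbf 1_E]\le\pi^{1-1/p}\,e^{Kp\gamma^2/2}.$$

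Take $p=2\log(eM)$. By (2), $\pi\ge2/(3\sqrt M)\ge1/(eM)$, so $\pi^{-1/p}\le e^{1/2}$. By the choice of $V$,
$$\frac{Kp\gamma^2}2=\frac{V\log(eM)}{81(R+1)^2M}\le\frac1{324}.$$
The conditional probability is therefore at most $e^{1/2+1/324}\pi\le2\pi$. ∎

**Lemma 5.** *The output satisfies $\mathbb P\big(|\langle\hat x,\phi_{i^\circ}\rangle-y_{i^\circ}|\ge h/2\big)\ge1/4$.*

*Proof.* Order the queries by round, then by machine, then by local step. Each query is a function of the seed and of responses that precede it in this order. The chain rule for KL divergence gives
$$\mathrm{KL}(\mathbb P'\,\|\,\mathbb P)=\sum_{r=1}^R\ \sum_{x\text{ in round }r}\ \frac1{n_R^2}\sum_{\text{leaves }i}\mathbb E'\,\mathrm{KL}\Big(Q_{s(\langle x,\phi_i\rangle-y_i^{(r)})}\,\Big\|\,Q_{s(\langle x,\phi_i\rangle-y_i)}\Big).$$
The expectations are under the reference experiment, which is where Lemma 4 applies.

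If $i$ is outside the subtree of $v_r$, then $y_i^{(r)}=y_i$ and its term vanishes. The remaining leaves make up a fraction $n_r^{-2}$ of all leaves, and for them
$$|y_i-y_i^{(r)}|\le h_r+\dots+h_R\le Rh_r.$$
The function $s$ is constant on each side of $[-h,h]$, and $h\le h_r$. So the term for such a leaf vanishes unless $|\langle x,\phi_i\rangle-y_i^{(r)}|\le(R+1)h_r$. Using (1), Lemma 4 and (2),
$$\mathrm{KL}(\mathbb P'\,\|\,\mathbb P)\le\sum_{r=1}^RMK\cdot\frac{5\gamma^2}{n_r^2}\cdot2(R+1)\frac{n_{r-1}}{n_r}\le\frac{10R(R+1)MK\gamma^2}V\le\frac{10}{81}<\frac18.$$
By Pinsker's inequality, $\mathbb P$ and $\mathbb P'$ are within $1/4$ in total variation.

Under $\mathbb P'$, the offset $\theta_{v_R}$ is uniform on $[-h,h]$ given $\hat x$ and all other offsets. The true target $y_{i^\circ}$ is $\theta_{v_R}$ plus a sum of other offsets. The event in the lemma therefore has probability at least $1/2$ under $\mathbb P'$, and at least $1/4$ under $\mathbb P$. ∎

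### B.4 Completing the proof

*Proof of Theorem 2.* The law $\mathbb P$ does not depend on $i^\circ$, so Lemma 5 applies to every leaf. Averaging over leaves and using Lemma 3 and (2),
$$\mathbb E\big[F(\hat x)-F^*\big]\ge\frac{\gamma h}{96}=\frac{\sqrt V}{864(R+1)^2\,n_R\sqrt{MK}}\ge\frac{V^{1/(2\cdot3^R)}}{2592(R+1)^2\sqrt{MK}}.$$
This expectation includes the random offsets, so some fixed choice of offsets gives at least this error. The quantity $V^{1/(2\cdot3^R)}$ is exactly the minimum in the theorem, which proves the second term.

The first term is the classical statistical bound [12], which we verify within our class. Take $d=1$, $\phi=1$, and a target $y$ uniform on $[-1,1]$. Apply Lemma 3 with $h=1$ and $\gamma=1/(9\sqrt{MKR})$, noting that $\gamma\le H$ because $Z\ge1$.

Compare this with the experiment in which every response has law $Q_0$. By (1), the KL divergence is at most $5\gamma^2MKR<1/8$. In that experiment $\hat x$ is independent of $y$, so $|\hat x-y|\ge1/2$ with probability at least $1/2$. As above, the true expected error is at least $\gamma/96$.

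The larger of the two bounds is at least half their sum, which proves the theorem. ∎

## Appendix C: Proofs of the Corollaries

Let $J=\max\{1,\lceil\log_3\log(eM)\rceil\}$, so that $M^{3^{-J}}\le e$. If $R\ge J$, merge consecutive rounds into $J$ longer rounds, each with $K\lfloor R/J\rfloor\ge KR/(2J)$ queries per machine. Theorem 1 then gives
$$\epsilon(M,K,R)\le C\sqrt{\frac{J\log(eMKR)}{MKR}}.\tag{3}$$

*Proof of Corollary 1.* If $R\ge J$, then $M^{1-3^{-R}}=\Theta(M)$, and (3) matches the first term of Theorem 2 up to logarithms.

If $R<J$, powers of $R$ are absorbed by $\tilde\Theta$. When $Z\ge M$, the minimum in Theorem 2 is attained by its first entry, which matches Theorem 1 up to logarithms.

For $R=1$, the exponent of $Z$ is $1/5$ in both theorems, so they match for every $Z\ge1$. ∎

*Proof of Corollary 2.* The first claim is (3). For the converse, the natural scaling gives $Z\ge\sqrt M$, and also $M/\log(eM)\ge\sqrt M/2$. Theorem 2 therefore implies
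$$\epsilon(M,K,R)\sqrt{MKR}\ge cR^{-3/2}M^{1/(4\cdot3^R)}.$$
We may assume $R\le\log M$, since otherwise there is nothing to prove. If the left side is at most $(\log M)^A$, taking logarithms gives $3^{-R}\log M=O_A(\log\log M)$. Rearranging gives the claim. ∎
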